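# Minimum Cost Flows of Two or More Commodities: Approximation in Almost Linear Time per Commodity on Moderately Dense Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Karger and Plotkin approximated the minimum cost flow of $k$ commodities in $\tilde O(\epsilon^{-3}kmn)$ time, for a graph with $n$ vertices and $m\ge n$ edges. Later work, ending with that of Chen, Graur and Sidford, lowered this to $m^{1+o(1)}k/\epsilon$. We show that in a sufficiently dense directed graph the accuracy need not multiply the leading term at all, however few commodities there are.

Given a feasible instance, our deterministic algorithm finds a flow that obeys the capacities, ships a $(1-\epsilon)$ fraction of every demand, and costs no more than the optimum. If the data are integers, and the data, $k$ and $1/\epsilon$ are polynomially bounded in $m$, it uses

$$m^{o(1)}\,k\left(m+\epsilon^{-2}\min\{\sqrt{kmn},\ m^{2/3}n^{1/3}\}\right)$$

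operations on real numbers. This is $m^{1+o(1)}k$ whenever $m/n\ge\min\{k\epsilon^{-4},\epsilon^{-6}\}$. For two commodities, or any constant number, it is at most $m^{o(1)}(m+n\epsilon^{-4})$. On sparse graphs we obtain no improvement.

The same bound holds when each commodity has its own edge costs, and when a constant number of budgets must be met at once.

## 1 Introduction

### 1.1 The Problem

In the *min-cost multicommodity flow problem*, $k$ commodities share the edge capacities of a directed graph. Each has a source, a sink and a demand, and we want the cheapest way to ship all the demands. An approximation algorithm may leave an $\epsilon$ fraction of each demand unshipped. Solving the problem to high accuracy is as hard as linear programming, already for two commodities [10].

Karger and Plotkin [14], building on [17, 18], gave a deterministic $\tilde O(\epsilon^{-3}kmn)$ algorithm. Grigoriadis and Khachiyan [13] reduced the problem to $\tilde O(\epsilon^{-2}k)$ single-commodity min-cost flows, each of which now takes $m^{1+o(1)}$ time [2, 7]. Methods based on shortest paths [11, 12] led to Mądry's bound of $\tilde O(\epsilon^{-2}(m+k)n)$ [16].

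Chen, Graur and Sidford [5] obtained $m^{1+o(1)}k/\epsilon$ for a class of directed multicommodity problems that allows convex costs; see [15] for a recent comparison. They ask for the right dependence on $\epsilon$ when $k$ is constant. The high-accuracy algorithm of van den Brand and Zhang [4] takes $\tilde O(k^{2.5}\sqrt m\,n^{\omega-1/2})$ time, where $\omega$ is the exponent of matrix multiplication.

Our main result, Theorem 3.1, is a deterministic algorithm with running time

$$m^{o(1)}\,k\left(m+\epsilon^{-2}\min\{\sqrt{kmn},\ m^{2/3}n^{1/3}\}\right).\tag{1}$$

As in [5], the data are polynomially bounded integers. We also take $k$ and $1/\epsilon$ to be polynomially bounded, and we count operations on real numbers.

When $m/n\ge\min\{k\epsilon^{-4},\epsilon^{-6}\}$, the bound is almost linear in $mk$, the number of flow variables. For example, take two commodities, $m=n^{3/2}$ and $\epsilon=n^{-1/8}$. Then (1) is $n^{3/2+o(1)}$, while the bound of [5] is $n^{13/8+o(1)}$ and that of [4] is at least $n^{9/4}$.

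In general, (1) is polynomially smaller than the bound of [5] when $1/\epsilon\ge m^{\Omega(1)}$ and $m/n$ exceeds $\min\{k\epsilon^{-2},\epsilon^{-3}\}$ by a polynomial factor. Below that density, [5] remains at least as fast. A bound of similar shape, $\tilde O(m+\sqrt{mn}/\epsilon)$, was known for maximum flow of one commodity in an undirected graph [20].

We give two further applications under the same assumptions. A constant number of budgets can be met simultaneously in time (1). If the edges arrive one at a time, approximate feasibility for a fixed budget can be monitored in $m^{1+o(1)}k/\epsilon^2$ total time.

### 1.2 Moving Constraints from Edges to Vertices

The approximation algorithms above coordinate the commodities through a price on every edge. Each price is revised about $1/\epsilon$ or $1/\epsilon^2$ times. Even for two commodities, the revisions alone take longer than we can afford.

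We therefore let commodities *exchange* flow on an edge. An exchange leaves the load of the edge unchanged, so it needs no price. It does violate conservation, and we penalize the violation at the vertices, of which there are far fewer. Three difficulties arise.

First, the violations must be repaired at the end, and in a directed graph we cannot push flow backwards on an empty edge. We set aside a small *reserve* flow in advance and decompose it into expanders. Any small imbalance within an expander can be repaired by perturbing the reserve. The reserve need not dominate the optimal flow edge by edge, but it does so on average. This suffices because our descent measures distance in an $\ell_1$ norm.

Second, a penalty controls imbalances only on average, while the repair needs all of them to be small. When an imbalance nears its limit we freeze it, and return the affected variables to ordinary edge pricing. The frozen penalty stays in the potential, which bounds the number of such variables.

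Third, a change in one commodity must not force an update for every commodity with which it could exchange. We arrange the commodities of an edge in a knockout tournament and allow exchanges only between opponents. This loses only a logarithmic factor.

Several ingredients are borrowed. Descent along minimum-ratio cycles with a power barrier is due to Chen, Kyng, Liu, Peng, Probst Gutenberg and Sachdeva [7], and we use the data structure of [6]. The exponential penalty is that of [14, 17]. Sherman [19] relaxed conservation and repaired it afterwards in undirected graphs. Expanders were used in [3] to avoid touching every edge of a dense graph. Our exchanges refine the key variables of generalized upper bounding [9]. The reserve is an approximate analytic center, which we compute with exponential prices as in online routing [1].

## 2 Meeting a Budget

### 2.1 Definitions and notation

The graph $G=(V,E)$ may have parallel edges but has no loops. Edge $e$ has capacity $u_e\ge1$. Commodity $i$ has source $s_i$, sink $t_i$ and demand $d_i\ge1$, and it pays $c_{ei}\ge0$ per unit on $e$. These numbers are integers of size at most $U$.

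Throughout the paper, $m\ge n$ and $U,k,1/\epsilon\le m^{O(1)}$. Constants may depend on this exponent, and $m$ is sufficiently large. Operations on reals, including powers and exponentials, take unit time.

In this section $\epsilon$ is a power of $1/2$, at most a small constant times $1/\log m$. We are given a budget $B$, a multiple of $\epsilon^2$ with $\epsilon\le B\le m^{O(1)}$. We assume that some flow $f^*$ ships all demands within the capacities at cost at most $B$.

A *pair* $p=(e,i)$ consists of an edge and a commodity. Add a vertex $z$. For every $v\in V$, give each commodity uncapacitated *private arcs* $v\to z$ and $z\to v$ of cost $B/\epsilon$. A *routing* is a nonnegative flow in this network that ships all demands exactly. Its *congestion* is $\max_e\sum_i f_{ei}/u_e$.

Let $T=\min\{k,\lfloor(m/n)^{1/3}\rfloor\}$, and split the commodities into $\lceil k/T\rceil$ *groups* of size at most $T$. Put

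$$\nu=\beta\left(mk+\epsilon^{-2}k\sqrt{mnT}\right),$$

where $\beta=m^{o(1)}$, at least 1, is fixed in Lemma 2.3. We aim for time $\nu m^{o(1)}$, which is at most (1). Note that

$$nT\le m,\qquad\text{and}\qquad m\lceil k/T\rceil=O(\epsilon^2\nu)\ \text{ if there is more than one group.}\tag{2}$$

We use three published deterministic algorithms, always on graphs of size $m^{O(1)}$.

**Min-cost flow [2].** An exact single-commodity min-cost flow with polynomially bounded integer data can be computed in $m^{o(1)}$ time per edge.

**Expander decomposition [8].** There is a $\varphi=m^{-o(1)}$ for which the following takes $m^{o(1)}$ time per edge. Partition the vertices of an undirected multigraph so that at most a quarter of the edges join different parts, and each part induces a $\varphi$-expander. In a $\varphi$-expander, the number of edges in any cut is at least $\varphi$ times the smaller of the degree sums of its two sides.

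**The cycle solver [6].** This is the fully dynamic minimum-ratio cycle structure of [6], together with the dynamic trees by which that paper applies the cycles. It maintains a multigraph in which each arc $a$ has a length $\ell_a>0$, a gradient $g_a$, a cost, and a flow of either sign that is zero at insertion. Write $\|\Delta\|=\sum_a\ell_a|\Delta_a|$.

The solver has an approximation factor $\kappa=m^{-o(1)}$ and takes parameters $\psi,\theta>0$. We may insert an arc, delete an arc, read its flow, or request a *push*. A push has one of two outcomes.

- The solver certifies that no circulation $\Delta\neq0$ has $g\cdot\Delta\le-\psi\|\Delta\|$.
- It adds to the flow a circulation $\Delta$ with $g\cdot\Delta=-\kappa\psi\theta$ and $\|\Delta\|\le\theta$, and returns the cost of $\Delta$. It also reports the flows on some arcs, so that the flow on every arc $a$ stays within $\theta/\ell_a$ of the value last reported.

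Each operation takes amortized $m^{o(1)}$ time, including the reports, provided that the numbers involved are quasi-polynomially bounded.

### 2.2 The reserve

We first find a routing that dominates every reasonable routing, on average over a given set of pairs.

**Lemma 2.1** *Let $S$ be a nonempty set of pairs. In $km^{1+o(1)}$ time we can find a routing $F$ of congestion $O(\log m)$ and cost at most $4B$, with all entries between $m^{-O(1)}$ and $m^{O(1)}$, such that*

$$\sum_{p\in S}f'_p/F_p\le12a|S|$$

*for every $a\ge1$ and every routing $f'$ of congestion at most $a$ and cost at most $aB$.*

**Proof:** Consider the circulation in which each commodity sends $\xi$ around $v\to w\to z\to v$ for every edge $(v,w)$, and around $v\to z\to v$ for every $v$. Choose a power of two $\xi=m^{-O(1)}$ for which it has congestion at most 1 and cost at most $B$.

Let $\lceil t\rceil_2$ be the least power of two that is at least $t$, and let $\hat u_e=\lceil u_e\rceil_2$. Define a price and a reward by

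$$y_e(t)=2^{\lfloor t/(2\hat u_e)\rfloor}/\hat u_e,\qquad b(t)=1/\lceil t+\xi\rceil_2 .$$

Route the commodities one after another, each optimally for the following convex costs. Suppose the earlier commodities have put $t_e$ on $e$. The marginal cost of $p=(e,i)$ at flow $t$ is

$$c_{ei}/B+y_e(t_e+t)/m-\mathbf 1[p\in S]\,b(t)/|S|.$$

Private arcs cost $1/\epsilon$ per unit. Call the resulting routing $x$.

Flow on $e$ can be diverted through $z$ at cost $2/\epsilon$, and $b\le1/\xi$. Hence no flow is sent at a price above $m(2/\epsilon+1/\xi)$, and the congestion is $O(\log m)$. It follows that only $O(\log m)$ linear pieces of each cost function matter. The breakpoints are multiples of $\xi$, and the slopes have a polynomially bounded common denominator. Each commodity therefore needs one min-cost flow computation.

By optimality, $x$ also minimizes a linear cost in which $y_e$ and $b$ are replaced by numbers $y_p$ and $b_p$, lying between their one-sided values at the chosen flow. Thus

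$$\frac1{2(x_p+\xi)}\le b_p\le\frac1{x_p+\xi}.$$

Let $2^{j_e}/\hat u_e$ be the final price of $e$, and put $\Pi=\frac1m\sum_e2^{j_e}\ge1$. We have $y_{ei}\le2^{j_e}/\hat u_e$. Also, $\sum_iy_{ei}x_{ei}$ is at least the integral of $y_e$ up to the final flow on $e$, which is at least $2(2^{j_e}-1)$. Comparing $x$ with $f'$ gives

$$\frac{\mathrm{cost}(x)}B+2(\Pi-1)+\frac1{|S|}\sum_{p\in S}b_pf'_p\le1+a+a\Pi .$$

For $f'=f^*$ and $a=1$ this shows that $\Pi\le4$ and $\mathrm{cost}(x)\le3B$. For general $f'$ it then shows that $\sum_{p\in S}b_pf'_p\le6a|S|$. Let $F$ be $x$ plus the circulation. ∎

We apply the lemma in *levels*, starting with the set $S_1$ of all pairs. At level $j$, let $F^j$ be the routing found for $S_j$.

For a commodity $i$ and a power of two $\sigma$, view the pairs $(e,i)\in S_j$ with $\sigma\le F^j_{ei}<2\sigma$ as an undirected multigraph. At most $K=O(\log m)$ values of $\sigma$ occur. Decompose each such graph into expanders. Every part $X$ that contains an edge is a *cluster* of commodity $i$, and we put $\sigma_X=\sigma$.

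For a vertex $v$ of $X$, let $D_{(v,X)}$ be its degree in $X$. Call $\pi=(v,X)$ a *port* if

$$D_\pi\ge|S_j|/(4nkK).\tag{3}$$

A pair of $X$ is *assigned* to $X$ if both its ends are ports. The unassigned pairs of $S_j$ form $S_{j+1}$.

At most $|S_j|/4$ pairs run between parts, and at most $|S_j|/4$ have an end that fails (3). Hence after $J=O(\log m)$ levels every pair is assigned to exactly one cluster. Each commodity has at most $JK$ ports at a vertex.

Let $F=\sum_jF^j$. Choose $\eta=\Theta(\epsilon/\log^2m)$ so that $J\eta\le\epsilon$, and so that $2\eta F$ has congestion at most $\epsilon$ and cost at most $\epsilon B$. The reserve is $\eta F$. The *limit* of a port $\pi=(v,X)$ is

$$\tau_\pi=\eta\varphi\sigma_XD_\pi .$$

**Lemma 2.2** *Suppose that numbers $r_\pi$ satisfy $|r_\pi|\le\tau_\pi$ and sum to zero over the ports of each cluster. Then there is a signed flow $h$ on the pairs, with $|h_p|\le\eta F_p$, whose net outflow of commodity $i$ at $v$ is the sum of $r_\pi$ over the ports of $i$ at $v$.*

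**Proof:** Consider a cut of a cluster $X$. The sums of $r$ on its two sides have the same absolute value. This value is at most $\eta\varphi\sigma_X$ times the smaller degree sum, and so at most $\eta\sigma_X$ times the size of the cut. By the max-flow min-cut theorem, $r$ can be routed in $X$ with at most $\eta\sigma_X$ on each edge. Add these flows. A pair lies in at most one cluster $X$ of level $j$, and there $\sigma_X\le F^j_p$. ∎

For a cluster $X$ of level $j$, and for every pair $p$ assigned to it, define

$$\lambda_p=\lambda_X=\frac{\nu}{|S_j|\,\sigma_X}.$$

Then $\lambda_p\le2\nu/(|S_j|F^j_p)$. Apply Lemma 2.1 at each level, to $f^*$ and to each of $F^1,\dots,F^J$. This gives

$$\sum_p\lambda_p\,(f^*_p+2\eta F_p)=O(\nu\log m).\tag{4}$$

### 2.3 Algorithm

**The state.** We keep three kinds of positive *variables*: a flow for each pair, a flow for each private arc, and a *spare* for each edge and group. Spares stand for unused capacity. We write $f$ for the flows and $x$ for a variable of any kind.

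Private arcs have $\lambda_x=0$. Spares have $\lambda_x=\lambda_\emptyset=1/U$, and we regard them as assigned to a null cluster $\emptyset$.

The *load* $L_e$ is the sum of all flows and spares of $e$, divided by $u_e$. Each port has an *imbalance* $r_\pi$. Variables, loads and imbalances are together called *quantities*. We maintain the following condition.

> **(C)** The imbalances of each cluster sum to zero. For each commodity $i$ and vertex $v$, the net outflow at $v$ plus the imbalances of the ports of $i$ at $v$ equals $d_i$ if $v=s_i$, $-d_i$ if $v=t_i$, and $0$ otherwise.

Initially $r=0$, and $f$ is $\eta F$ plus $(1-J\eta)d_i$ units on each path $s_i\to z\to t_i$. The spares of an edge start out equal, and make $L_e=1+\epsilon$.

**The potential.** Let $P_e=\exp((L_e-1-\epsilon)/\epsilon)$, and define

$$\Phi=A\nu\,\frac{\mathrm{cost}(f)-(1+\epsilon)B}{\gamma}+\sum_x\left(x^{-\alpha}+\lambda_xx\right)+\sum_eP_e+W\sum_\pi D_\pi\left(\frac{r_\pi}{\tau_\pi}\right)^2.\tag{5}$$

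Here $A$ and $R$ are sufficiently large multiples of $\log m$, and we set $\alpha=1/(16R)$ and $W=RA/\epsilon^2$. The number $\gamma$ starts as the initial cost and is halved from time to time.

Each quantity $Q$ has a *stored value* $\bar Q$, which is its value when it was last refreshed, or its initial value. We write $\bar P_e$ for $P_e$ evaluated at $\bar L_e$. The length of a variable is $\ell_x=\bar x^{-1-\alpha}+\lambda_x$.

**Pooled and direct pairs.** All pairs start out *pooled*. The algorithm may *retire* a port $(v,X)$. Its imbalance then stays fixed, and all pairs assigned to $X$ that touch $v$ become *direct* for good.

An edge is *closed* if there is only one group and all its pairs are pooled. Otherwise it is *open*. Let $N_e$ be the number of groups plus the number of direct pairs of $e$, rounded up to a power of two. Put

$$\mu_e=(\bar P_e+N_e/\epsilon^2)/u_e .$$

**Tournaments.** For each edge and group, place the spare and the pooled variables at fixed leaves of a binary tree of height $H=\lceil\log_2(T+1)\rceil$. At each internal node the winners of the two subtrees meet, and the one with smaller $\ell_x$ wins. Ties are broken in a fixed order, and an empty subtree gives a bye. Changing or removing one leaf affects only the matches on its path to the root.

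**The auxiliary graph.** The cycle solver runs on a disjoint union of *skeletons* and *pieces*. One unit of flow on an arc has a prescribed effect on the state.

The skeleton of commodity $i$ has the vertices $V\cup\{z\}$ and one hub for each cluster of $i$.

For each group there is a piece $(X,Y)$ for every ordered pair of distinct clusters of that group, counting $\emptyset$, and also a piece $(\emptyset,\emptyset)$. A piece has one hub, and a copy of every vertex at which both $X$ and $Y$ have ports. For this purpose $\emptyset$ has a port at every vertex, but these ports carry no imbalance.

The table lists the arcs. An arc that belongs to the edge $e=(v,w)$ runs from the copy of $v$ to the copy of $w$. A *spoke* runs from $v$ to a hub, and exists as long as none of its ports is retired.

| Arc | Location | Effect of one unit | Length |
|---|---|---|---|
| private arc $x$ | skeleton | adds 1 to $x$ | $\ell_x$ |
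| direct pair $x$ of $e$ | skeleton | adds 1 to $x$ and $1/u_e$ to $L_e$ | $\ell_x+\mu_e$ |
| spoke to the hub of $X$ | skeleton | adds 1 to $r_{(v,X)}$ | $\lambda_X$ |
| match on $e$ that $x$ loses to $x'$ | piece (cluster of $x$, cluster of $x'$) | adds 1 to $x$, subtracts 1 from $x'$ | $\ell_x$ |
| tournament winner $x$ on an open edge $e$ | piece (cluster of $x$, $\emptyset$) | adds 1 to $x$ and $1/u_e$ to $L_e$ | $\ell_x+\mu_e$ |
| spoke | piece $(X,Y)$ | adds 1 to $r_{(v,X)}$, subtracts 1 from $r_{(v,Y)}$ | $\max\{\lambda_X,\lambda_Y\}$ |

The cost of an arc is its effect on $\mathrm{cost}(f)$. Its gradient is the derivative of (5) in the direction of its effect, evaluated at the stored values. There are $\tilde O(mk+nkT)=\tilde O(mk)$ arcs, and each acts on at most two quantities.

Every circulation preserves (C). Conservation at a copy of $v$ says that the change in outflow there cancels the change in imbalance. Conservation at a hub keeps the sum of the imbalances of each cluster at zero. The load of a closed edge remains $1+\epsilon$.

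**Refreshing.** For a sufficiently large constant $C$, set

$$\psi=\frac{\alpha}{CH},\qquad\delta=\frac{\kappa\psi}8,\qquad\theta=\frac{\delta}{8(H+1)} .$$

Each quantity $Q$ has a bound $N_Q$ on the number of arcs that act on it, and a *radius* $\rho_Q$:

| $Q$ | $N_Q$ | $\rho_Q$ |
|---|---|---|
| variable $x$ | $H+1$ | $\delta\bar x$ |
| load $L_e$ | $N_e$ | $\delta\epsilon^2$ |
| imbalance $r_{(v,X)}$ | $3TJK$ | $3\delta TJK/\lambda_X$ |

From the flows that the solver has reported we maintain an *estimate* of each quantity. We always read the flow of an arc before deleting it, so the error of an estimate comes only from arcs currently present.

To *refresh* $Q$, read all arcs that act on it, set $\bar Q$ to the true value, and replace those arcs by up-to-date copies. If $Q$ plays in a tournament, also replay the matches above its leaf. This takes $O(N_Q)$ solver operations. We also refresh $L_e$ whenever $N_e$ changes.

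The algorithm repeats four steps.

1. If $\mathrm{cost}(f)\le(1+2\epsilon)B$, stop.
2. While $\mathrm{cost}(f)-(1+\epsilon)B\le\gamma/2$, halve $\gamma$. If $\gamma$ has changed, replace all arcs.
3. While the estimate of some $Q$ differs from $\bar Q$ by more than $\rho_Q/2$, refresh $Q$. If this makes $|\bar r_\pi|\ge\tau_\pi/2$, retire $\pi$ and update the auxiliary graph.
4. Request a push.

### 2.4 Analysis

We begin with the one place where the term $\epsilon^{-2}k\sqrt{mnT}$ is needed. The penalty of a port must be flat enough that its derivative changes little within one radius.

**Lemma 2.3** *There is a $\beta=\varphi^{-1}\log^{O(1)}m$ such that, for every port $\pi=(v,X)$, the radius $\rho$ of its imbalance satisfies $\rho\le\tau_\pi/2$ and $2WD_\pi\rho/\tau_\pi^2\le\delta\lambda_X$.*

**Proof:** We have $\lambda_X\tau_\pi=\eta\varphi\nu D_\pi/|S_j|$. By (3) this is at least $\eta\varphi\nu/(4nkK)$. By (2), $\nu\ge\beta nkT/\epsilon^2$. So for suitable $\beta$ we have $\lambda_X\tau_\pi\ge6TJK$, which gives the first claim.

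The second claim says that $(\lambda_X\tau_\pi)^2/D_\pi\ge6WTJK$. By (3) and $|S_j|\le mk$,

$$\frac{(\lambda_X\tau_\pi)^2}{D_\pi}\ge\frac{\eta^2\varphi^2\nu^2}{4Kmnk^2}\ge\frac{\beta^2\varphi^2\eta^2T}{4K\epsilon^4}.$$

Both $\eta^2/\epsilon^4$ and $W$ equal $\epsilon^{-2}$ up to polylogarithmic factors that do not depend on $\beta$. The claim follows. ∎

**Lemma 2.4** *Whenever Step 4 is reached, all terms of $\Phi$ are nonnegative and $\Phi\le RA\nu$. During a successful push, every quantity stays within its radius of its stored value, and $\Phi$ falls by at least $\kappa\psi\theta/2$. At all times $|r_\pi|\le\tau_\pi$.*

**Proof:** We use induction on the number of pushes. The initial variables are at least $m^{-O(1)}$, so each has $x^{-\alpha}\le2$. By (4), the initial potential is at most $2A\nu$.

Past Step 1, the numerator in the first term of (5) exceeds $\epsilon B$. Hence that term is positive and $\gamma\ge\epsilon B$, so $\gamma$ is halved $O(\log m)$ times. A halving adds at most $A\nu/2$ to $\Phi$. Step 3 does not change $\Phi$, and the earlier pushes decreased it. This proves $\Phi\le RA\nu$.

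The bound on $\Phi$ implies that

$$L_e\le1+O(\epsilon\log m)\le2\tag{6}$$

and that $\mathrm{cost}(f)\le2B+R\gamma$. Thus all variables are polynomially bounded, and $x^{-\alpha}\ge1/2$ by the choice of $R$. Also $x\ge(RA\nu)^{-1/\alpha}$, so the numbers given to the solver are quasi-polynomially bounded. The same statements hold for stored values.

Suppose that one unit on the arc $a$ changes $Q$ by $\chi$. We claim that

$$\ell_a\,\rho_Q\ge4\theta N_Q|\chi| .\tag{7}$$

For a variable $x$ we have $\ell_a\ge\ell_x$, because the loser of a match has the greater length. Hence $\ell_a\rho_Q\ge\delta\bar x^{-\alpha}\ge\delta/2$. For a load, $\ell_a\ge N_e/(\epsilon^2u_e)$. For an imbalance of $X$, $\ell_a\ge\lambda_X$. In each case (7) follows.

By (7), the unreported flows change $Q$ by at most $\rho_Q/4$ in total. After Step 3, therefore, $|Q-\bar Q|\le3\rho_Q/4$. Again by (7), a push changes $Q$ by at most $\rho_Q/4$. So $Q$ stays within its radius.

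In particular, the variables stay positive. A port that is not retired has $|\bar r_\pi|<\tau_\pi/2$, so Lemma 2.3 gives $|r_\pi|\le\tau_\pi$. Retirement preserves this bound.

Within the radii, the true derivatives differ from the stored ones as follows:

- for a variable, by at most $\delta\bar x^{-1-\alpha}$;
- for a load, per unit of flow, by $|P_e-\bar P_e|/(\epsilon u_e)\le2\delta\bar P_e/u_e$;
- for an imbalance of $X$, by at most $\delta\lambda_X$, by Lemma 2.3.

An arc acts on at most two quantities. Consequently,

$$\text{the true derivative along }a\text{ is within }4\delta\ell_a\text{ of }g_a .\tag{8}$$

Integrating along the push, $\Phi$ changes by at most $-\kappa\psi\theta+4\delta\theta=-\kappa\psi\theta/2$. ∎

Next we check that few arcs ever see an edge price.

**Lemma 2.5** *Whenever Step 4 is reached, $\sum_{e\text{ open}}N_e=O(\epsilon^2\nu)$.*

**Proof:** A retired port contributes at least $WD_\pi/4$ to $\Phi$, and makes at most $D_\pi$ pairs direct. So there are at most $4RA\nu/W=4\epsilon^2\nu$ direct pairs. If there is one group, every open edge has a direct pair. If there are several groups, use (2). ∎

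It remains to show that the algorithm cannot get stuck.

**Lemma 2.6** *Every push is successful.*

**Proof:** We exhibit a circulation $\Delta\ne0$ with $g\cdot\Delta\le-\psi\|\Delta\|$. Take $h$ from Lemma 2.2 for the current imbalances, and let

$$f^\circ=(1-J\eta)f^*+\eta F-h .$$

Then $0\le f^\circ\le f^*+2\eta F$. So $f^\circ$ has congestion at most $1+\epsilon$ and cost at most $(1+\epsilon)B$. It satisfies (C) *with the current imbalances*.

Complete $f^\circ$ with nonnegative spares so that every load is $1+\epsilon$. This gives a target $x^\circ$ for each variable $x$. By (4), $\sum_x\lambda_xx^\circ=O(\nu\log m)$.

*The circulation.* Put the following flows on the arcs.

- A private arc or direct pair $x$ carries $x^\circ-x$.
- The arc of a match carries the sum of $x^\circ-x$ over the subtree from which the loser came.
- The arc of a tournament winner carries this sum over the whole tournament. On a closed edge the sum is zero, so no such arc is needed.
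- The spokes of a piece carry whatever restores conservation at the vertex copies.
- The skeleton spoke of $(v,X)$ carries the net outflow of $f^\circ-f$ at $v$ over the pooled pairs assigned to $X$.

No pooled pair touches a retired port of its cluster, so all the spokes that we need exist. Conservation holds at the hubs because net outflows sum to zero. It holds at the other skeleton vertices because $f^\circ-f$ is a circulation for each commodity.

A tournament player gains the sum over the largest subtree that it wins, and gives up the sums over the subtrees that it defeats. Its net change is therefore $x^\circ-x$. The spokes of the pieces change $r_{(v,X)}$ by the negative of the flow on its skeleton spoke. Thus $\Delta$ moves every variable to its target and leaves every imbalance unchanged.

*Its length.* The winner of a subtree has the least length in that subtree, and a leaf contributes to at most $H+1$ tournament arcs. A spoke of a piece is no longer than any tournament arc in that piece. The skeleton spokes contribute at most $2\sum_x\lambda_x|x^\circ-x|$.

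By (6), the changes $|x^\circ-x|$ on an edge $e$ add up to at most $4u_e$. Hence

$$\|\Delta\|=O(H)\sum_x\ell_x(x+x^\circ)+O(1)\sum_{e\text{ open}}\left(\bar P_e+N_e/\epsilon^2\right).$$

Define

$$Z=\sum_x\left(x^{-1-\alpha}+\lambda_x\right)(x+x^\circ)+\sum_eP_e .$$

By Lemmas 2.4 and 2.5, $\|\Delta\|=O(H)(Z+\nu)$.

*Its slope.* We bound the true derivative of each term of (5) along $\Delta$. After Step 2, the first term contributes at most $-A\nu/2$. The imbalances contribute nothing. A variable contributes

$$(\lambda_x-\alpha x^{-1-\alpha})(x^\circ-x)\le-\alpha\left(x^{-1-\alpha}+\lambda_x\right)(x+x^\circ)+2\alpha x^{-\alpha}+2\lambda_xx^\circ .$$

A load contributes $-P_e\ln P_e\le1-P_e\le1-\alpha P_e$.

Now $2\alpha\sum_xx^{-\alpha}\le2\alpha RA\nu=A\nu/8$. By the choice of $A$, also $2\sum_x\lambda_xx^\circ+m\le A\nu/8$. The derivative is therefore at most

$$-\alpha Z-A\nu/4\le-\alpha(Z+\nu)<0 .$$

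For large $C$ this is at most $-2\psi\|\Delta\|$. By (8), $g\cdot\Delta\le(-2\psi+4\delta)\|\Delta\|\le-\psi\|\Delta\|$. ∎

We can now count the work. The initial potential and all its increases total at most $RA\nu$. By Lemma 2.4, the number $I$ of pushes is at most $2RA\nu/(\kappa\psi\theta)+1=\nu m^{o(1)}$.

When the test in Step 3 calls for a refresh of $Q$, its true value has moved by more than $\rho_Q/4$ since the previous refresh. By (7), the pushes in between had total length at least $\theta N_Q$ on the arcs acting on $Q$. All pushes together have length at most $\theta I$, and each arc is charged by at most two quantities. These refreshes therefore take $O(I)$ solver operations.

The halvings of $\gamma$ take $\tilde O(mk)$ operations in total. So do the retirements and the changes of $N_e$, since a port retires once, a pair becomes direct once, and $N_e$ at least doubles when it changes. The reserve takes $km^{1+o(1)}$ time.

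Finally we repair conservation. When the algorithm stops, take $h$ from Lemma 2.2 for the final imbalances. The flow $f+h+\eta F$ is nonnegative and ships $(1+J\eta)d_i$ of commodity $i$. It is bounded by $f+2\eta F$, so its cost is at most $(1+3\epsilon)B$. Its private arcs therefore carry at most $2\epsilon$ in total. Deleting the paths and cycles through $z$ leaves at least $(1-2\epsilon)d_i$ of commodity $i$.

We need not compute $h$. For each $i$, find a min-cost flow of value $(1-2\epsilon)d_i$ in $G$, with capacities $f_{ei}+2\eta F_{ei}$ rounded up to multiples of $\epsilon/k$. The last push changed each load by at most $\delta\epsilon^2$, so by (6) the result has congestion $1+O(\epsilon\log m)$. We have proved the following.

**Theorem 2.7** *Under the assumptions of Section 2.1, including the existence of $f^*$, we can deterministically find in time (1) a flow in $G$ that ships $(1-2\epsilon)d_i$ of each commodity, has congestion $1+O(\epsilon\log m)$, and costs at most $(1+3\epsilon)B$.*

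## 3 Applications

### 3.1 Min-cost multicommodity flow

The optimum cost OPT of a feasible instance is at most $mU^2$. We bisect over the multiples of $\epsilon^2$ in $[\epsilon,mU^2]$. For each trial budget we run the algorithm for its allotted time and check the guarantees of Theorem 2.7. A trial can fail only if $B<\mathrm{OPT}$.

Suppose first that $B=\epsilon$ succeeds. Costs are integers, so paths of positive cost carry at most $2\epsilon$ in total. Repeating the final min-cost flows with values $(1-4\epsilon)d_i$ then gives cost zero.

Otherwise we find a $B$ that succeeds while $B-\epsilon^2$ fails. In that case $\mathrm{OPT}\ge(1-\epsilon)B$.

In either case, dividing the flow by $1+O(\epsilon\log m)$ restores the capacities and brings the cost down to at most OPT. Starting with $\epsilon/\Theta(\log m)$ in place of $\epsilon$, we obtain our main result.

**Theorem 3.1** *Consider a feasible min-cost $k$-commodity flow problem on a directed graph with $n$ vertices and $m\ge n$ edges. The costs are nonnegative and may depend on the commodity. Assume that the data are integers, and that they, $k$ and $1/\epsilon$ are at most $m^{O(1)}$. A deterministic algorithm finds a flow that obeys all capacities, ships a $(1-\epsilon)$ fraction of every demand, and costs at most* OPT*, using*

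$$m^{o(1)}\,k\left(m+\epsilon^{-2}\min\{\sqrt{kmn},\ m^{2/3}n^{1/3}\}\right)$$

*operations on real numbers. This is at most $m^{o(1)}k(m+n\epsilon^{-6})$ for every $k$, and at most $m^{o(1)}(m+n\epsilon^{-4})$ for constant $k$.*

The last sentence follows from the weighted inequality of arithmetic and geometric means.

### 3.2 Several Budgets

Karger and Plotkin also allow a constant number $q$ of cost functions, each with its own budget. The standard Lagrangian reduction carries our bound over to this problem.

For a flow, let $\zeta\in\mathbb R^q_{\ge0}$ list the ratios of its costs to the budgets. Given a probability vector $w$, form the cost function $w\cdot\zeta$. Round its coefficients down to a sufficiently fine polynomial grid, and scale them to integers. If some feasible flow meets all the budgets, Theorem 3.1 returns a flow with $w\cdot\zeta\le1+\epsilon$.

Run the ellipsoid method on the simplex of vectors $w$. At a center $w$ in the simplex, compute such a flow and keep the halfspace $\{w':w'\cdot\zeta\ge w\cdot\zeta\}$.

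Suppose that some $w^*$ had $w^*\cdot\zeta\ge1+2\epsilon$ for all the flows found. For $\epsilon<1/2$, every point $(1-\epsilon/2)w^*+(\epsilon/2)w'$ with $w'$ in the simplex would then strictly satisfy all the cuts. After $O(\log(1/\epsilon))$ steps the ellipsoid is too small to contain these points.

By the minimax theorem, some convex combination of the flows has all ratios at most $1+2\epsilon$. We find it by a linear program of logarithmic size, divide it by $1+2\epsilon$, and rescale $\epsilon$.

**Theorem 3.2** *Make the assumptions of Theorem 3.1, with a constant number of cost functions and positive integer budgets. If a feasible flow meets all the budgets, then in time (1) we can deterministically find a flow that obeys the capacities and all the budgets, and ships a $(1-\epsilon)$ fraction of every demand.*

### 3.3 Edge Insertions

The reserve depends on the whole graph. If we do without it, the descent also works when edges arrive one at a time, as it does for one commodity in [6]. Fix the vertices, the commodities and the budget, and let $m\ge n$ be a known bound on the number of arrivals.

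Put $\nu=mk/\epsilon^2$. Use a single group and no clusters other than $\emptyset$, and make every pair direct with $\lambda_p=0$. Every edge is then open, and Lemma 2.5 holds trivially. Start with the demands routed through $z$, plus one unit of each commodity on each cycle $v\to z\to v$.

When $e=(v,w)$ arrives, send $\xi$ of each commodity around $v\to w\to z\to v$. Set the spare so that $L_e=1+\epsilon$, insert the arcs of $e$, and refresh the private arcs involved. This takes $O(k)$ solver operations.

Choose $\xi=m^{-O(1)}$ so that $k\xi\le1$ and an arrival adds at most $\epsilon B/m$ to the cost. Since $\gamma\ge\epsilon B$, an arrival adds at most $A\nu/m+O(k)$ to $\Phi$. Lemma 2.4 and the count of operations remain valid after increasing $R$ by 2.

If the current graph has a feasible flow $f^*$ within the budget, the proof of Lemma 2.6 applies with $f^\circ=f^*$. An unsuccessful push thus proves that there is no such flow, and we wait for the next edge. If the algorithm stops, we finish as in Theorem 2.7, with $F=0$, and scale down.

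**Theorem 3.3** *Let at most $m$ edges arrive one at a time, where $m\ge n$ is known. Let the commodities and a positive integer budget be fixed, with all numbers bounded as in Theorem 3.1. After each arrival, a deterministic algorithm either correctly reports that no feasible flow meets the budget, or stops with a flow that obeys the capacities and the budget and ships a $(1-\epsilon)$ fraction of every demand. It uses $m^{1+o(1)}k/\epsilon^2$ operations on real numbers in total.*
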